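# Exact LP Detection in the Presence of ISI of Arbitrary Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a linear program for uncoded maximum-likelihood (ML) detection on binary-input ISI channels, and a necessary and sufficient condition for it to be exact for every received sequence. When the condition holds, an ML sequence is found in time polynomial in the block length, the channel memory and the precision of the data. The condition weakens that of Taghavi and Siegel, and it holds on an open set of channels for every sign pattern of the autocorrelation.

We also prove a converse for classes of channels defined by periodically repeated homogeneous linear inequalities on the autocorrelation. Under two regularity assumptions, either the program is exact on the whole class, or ML detection on the class is NP-hard. As a consequence, on channels whose autocorrelation satisfies $|R_{j+1}|\le\alpha|R_j|$ for all $j\ge1$, ML detection is polynomial for $\alpha\le1-1/\sqrt2$ and NP-hard for every larger $\alpha$.

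## I. Introduction

On a channel with intersymbol interference (ISI) of memory $\mu$, the Viterbi algorithm finds the maximum-likelihood (ML) binary input using a trellis with $2^\mu$ states. This cost is prohibitive for long impulse responses. It is therefore of interest to know which channels allow exact ML detection, for every received sequence, at a cost polynomial in $\mu$.

Taghavi and Siegel [1] approached this question by linear programming (LP). The coefficients $\lambda_j$ of their relaxation are the negatives of the channel autocorrelation values. Their main theorem guarantees ML performance under the *weak nonnegativity condition* (WNC), which requires every coefficient on a cycle of the channel graph to be nonnegative. The precise criterion for their relaxation is slightly broader than stated in the 2007 preprint: the graph must be *balanced*, meaning that each cycle has an even number of negative coefficients (see [2], [3]). If $\lambda_1,\dots,\lambda_\mu$ are nonzero and the block is long, only two of the $2^\mu$ sign patterns are balanced.

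Weller *et al.* [3] and Weller [4] obtained more general exactness criteria for the relaxation on triplets of bits, again in terms of the signed graph. Kudekar *et al.* [5] applied tightened relaxations to two-dimensional ISI. Flanagan [6] and Kim and Pfister [7] used an LP on the trellis, which is always exact without coding but has size exponential in $\mu$.

Another approach is to compute the convex envelope of the cost directly. Lovász [8] did this for submodular functions, which cover nonnegative coefficients. Hajek [9] did it for multimodular functions, which cover convex autocorrelations by a criterion of Moriguchi and Murota [10]. Tawarmalani *et al.* [11] studied envelopes obtained from polyhedral subdivisions in general, and Wu *et al.* [12] recently treated minima of submodular functions. On the negative side, Verdú [13] proved that ML multiuser detection is NP-hard.

In this work, we construct an envelope for every sign pattern, with those of Lovász and Hajek as the two constant-sign cases. The resulting LP is exact if and only if certain *sums* of signed coefficients are nonnegative (Theorem 1). This *aggregate nonnegativity condition* (ANC) includes the balanced and convex cases, whose tractability was known. It also holds on an open set of channels of each sign pattern. On some of these mixed-sign channels, even the relaxation on all sets of $\mu-1$ bits is inexact.

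We then show that ANC is the limit of efficient detection among regular periodic linear conditions on the autocorrelation. If such a condition does not imply ANC, it admits an NP-hard family of detection problems (Theorem 2). The two theorems together determine the rate of geometric decay at which ML detection becomes hard.

Section II sets up the detection problem and the LP. Section III proves the two theorems and derives their consequences. Section IV adds a low-density parity-check (LDPC) code, and Section V gives concluding remarks.

## II. A Linear Program for the Equalization Problem

### A. Channel Model

A word $x\in\{0,1\}^n$ is sent in bipolar form, $\tilde x_t=1-2x_t$, through $h(D)=\sum_{i=0}^{\mu}h_iD^i$, where $h_0h_\mu\ne0$. The channel is idle before and after the block. The received vector $r$ is $H\tilde x$ plus white Gaussian noise, where $H$ is the $(n+\mu)\times n$ convolution matrix. Put

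$$R_j=\sum_i h_ih_{i+j},\qquad \lambda_j=-R_j\qquad(j\ge1).$$

The memory $\mu$ is the last lag with $\lambda_\mu\neq0$. Every finitely supported real sequence $(\lambda_j)_{j\ge1}$ comes from a channel, by spectral factorization with a large enough zero-lag term. We therefore identify a channel with this sequence.

### B. ML Detection

Let $q=H^Tr$ and $\lambda_{st}=\lambda_{t-s}$. Up to an additive constant, $\frac14\|r-H\tilde x\|^2$ equals

$$f(x)=q^Tx+Q(x),\qquad Q(x)=\sum_{s<t}\lambda_{st}(x_s-x_t)^2. \tag{1}$$

ML detection minimizes $f$ over $\{0,1\}^n$. Since $H$ has full column rank, every $q\in\mathbb R^n$ can occur. In statements about complexity, the input consists of the rational lists $\lambda$ and $q$, with entries written in binary.

Up to the end of Section III-A, the array $(\lambda_{st})$ may be arbitrary, as in the main theorem of [1]. Edge effects and MIMO channels are thus included there.

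An *error event* is a vector $e\in\{0,\pm1\}^n$. Define

$$W(e)=\sum_{s<t}\lambda_{st}e_se_t.$$

Among events with a given support, maximizing $W$ is the same as minimizing the distance $\|He\|$.

If binary words satisfy $a+b=a'+b'$, then $a-b$ and $a'-b'$ have the same support. The parallelogram law for $Q$ then gives

$$Q(a)+Q(b)-Q(a')-Q(b')=W(a'-b')-W(a-b). \tag{2}$$

### C. Construction of the Program

Fix signs $\sigma_{st}\in\{\pm1\}$ for $s<t$. In applications, $\sigma_{st}$ is the sign of $\lambda_{st}$ whenever that coefficient is nonzero.

**Definition 1.** An event $e$ has a *reversal* at $t$ if $e_se_t\ne\sigma_{st}$, where $s<t$ are consecutive elements of its support. An event without reversals is *aligned*. A set of words is aligned if all its pairwise differences are aligned, and a probability distribution is aligned if its support is. A *cell* is an aligned set of $n+1$ words.

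Each nonempty support carries exactly two aligned events, which are negatives of each other. Hence any two words $a,b$ can be replaced by an aligned pair $a',b'$ with the same sum. We call this pair their *uncrossing*.

For distinct $u,v\in\{0,1\}^{t-1}$, let $s$ be the last position where they differ, and write $u\prec_t v$ if $\sigma_{st}(v_s-u_s)>0$. This is a lexicographic order, so it is total. The event $a-b$ has a reversal at $t$ exactly when, possibly after exchanging $a$ and $b$,

$$a_{<t}\prec_t b_{<t},\qquad a_t=1,\qquad b_t=0. \tag{3}$$

The next lemma triangulates the cube one coordinate at a time. Each step is the standard staircase triangulation of a prism (see [14]), taken in the order $\prec_t$.

**Lemma 1.**

1. Every $x\in[0,1]^n$ is the mean of exactly one aligned distribution $\pi_x$, and $\pi_x$ depends continuously on $x$.
2. The support of $\pi_x$ lies in a cell. For rational $x$, both $\pi_x$ and such a cell can be computed in polynomial time.
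3. Every aligned set is affinely independent.
4. If two words are each aligned with every member of an aligned set $\Gamma$ of $n$ words, their difference has at most one reversal.

*Proof.* Start from the empty word with weight one. At stage $t$ we have $t$ aligned words $u_1\prec_t\dots\prec_t u_t$ of length $t-1$, with nonnegative weights $p_1,\dots,p_t$ summing to one. Choose $i$ such that

$$\sum_{l>i}p_l\le x_t\le\sum_{l\ge i}p_l.$$

Append $0$ to the words before $u_i$ and $1$ to the words after it. Replace $u_i$ by $(u_i,1)$, with weight $x_t-\sum_{l>i}p_l$, and $(u_i,0)$, with the rest of $p_i$. By (3), the $t+1$ new words are aligned, and their last bit has mean $x_t$. All weights are integer combinations of $1,x_1,\dots,x_n$ lying in $[0,1]$, so they have polynomial size. This proves existence and part 2.

For uniqueness, suppose the law of the first $t-1$ bits has been determined. By (3), if a prefix is followed by $1$ with positive probability, then no larger prefix is ever followed by $0$. The mass $x_t$ must therefore be assigned from the largest prefix downward. This determines the law of the first $t$ bits.

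A limit of aligned distributions is aligned, so uniqueness and compactness give continuity. An affine dependence in an aligned set would produce two different aligned distributions with the same mean, which proves part 3.

For part 4, the binary tree of prefixes of $\Gamma$ has $n$ leaves and hence $n-1$ branching nodes. By (3), no two of these have the same depth. Thus, for all but one $t\in\{1,\dots,n\}$, there is a $u\in\{0,1\}^{t-1}$ such that both $(u,0)$ and $(u,1)$ begin words of $\Gamma$. At such a $t$, any word $a$ aligned with all of $\Gamma$ satisfies $a_{<t}\succeq_t u$ if $a_t=1$, and $a_{<t}\preceq_t u$ if $a_t=0$. Two such words cannot satisfy (3). ∎

Applying the lemma to a midpoint shows that every aligned pair lies in a cell.

For each cell $\Delta$, let $\ell_\Delta$ be the unique affine function that agrees with $Q$ on $\Delta$. Our detector solves

$$
\begin{aligned}
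\text{Minimize}\quad & q^Tx+z\\
\text{Subject to}\quad & x\in[0,1]^n,\\
& z\ge\ell_\Delta(x)\quad\text{for every cell }\Delta.
\end{aligned}\tag{4}
$$

We call (4) *exact* if its optimal value equals $\min_{x\in\{0,1\}^n}f(x)$ for every $q$.

## III. Analysis of Uncoded Detection

We first determine when (4) is exact. We then describe channels that meet the criterion, and finally consider classes of channels that violate it.

### A. A Criterion for Guaranteed ML Performance

**Theorem 1.** For any coefficients $(\lambda_{st})$ and signs $(\sigma_{st})$, the program (4) is exact if and only if the following holds.

> **Aggregate Nonnegativity Condition (ANC).** For every aligned event $e$ and every time $\tau$,
> $$\sum_{s\le\tau<t}\lambda_{st}e_se_t\ge0. \tag{5}$$

In that case, $\max_\Delta\ell_\Delta$ is the convex envelope of the values of $Q$ on $\{0,1\}^n$. Moreover, given $\sigma$ and rational $\lambda$ and $q$, an ML word can be computed in polynomial time.

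The proof passes through an apparently stronger property:

> **(MD)** On every support, the aligned events maximize $W$.

ANC compares an aligned event only with events that have a single reversal, whereas (MD) compares it with all events on its support. The following lemma will serve to break ties.

**Lemma 2.** Fix $n$, and let $\lambda_{st}=\eta^{t-s}(\rho_{st}+O(\eta))$ with $\sigma_{st}\rho_{st}>0$. For all sufficiently small $\eta>0$, the aligned events are the only maximizers of $W$ on each support.

*Proof.* Let $e$ be aligned, and let $e'\ne\pm e$ have the same support. Then $W(e)-W(e')$ is twice the sum of $\lambda_{st}e_se_t$ over the nonempty set of pairs with $e'_se'_t\ne e_se_t$. A pair of least distance in this set is consecutive in the support, since an intermediate index would give a shorter pair in the set. Such a pair has $e_se_t=\sigma_{st}$. All terms of lowest order in $\eta$ are therefore positive. ∎

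*Proof of Theorem 1.* Fix an array $\lambda^\circ$ with the property in Lemma 2, and let $Q^\circ$ be its quadratic form. Let $\hat Q(x)$ be the least value of $\mathbb E\,Q$ over distributions on $\{0,1\}^n$ with mean $x$. This is the convex envelope, and it agrees with $Q$ on binary words.

*1) Sufficiency of (MD).* Among the distributions attaining $\hat Q(x)$, choose one that minimizes $\mathbb E\,Q^\circ$. Suppose its support contains two words that are not aligned. Move a small equal mass from each of them to their uncrossing. The mean is unchanged. By (2), $\mathbb E\,Q$ does not increase and $\mathbb E\,Q^\circ$ strictly decreases, a contradiction. Hence

$$\hat Q(x)=\mathbb E_{\pi_x}Q. \tag{6}$$

It follows that $\hat Q=\ell_\Delta$ on the convex hull of each cell $\Delta$. This hull has nonempty interior and $\hat Q$ is convex, so $\ell_\Delta\le\hat Q$ throughout the cube. The hulls cover the cube, and therefore

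$$\max_\Delta\ell_\Delta=\hat Q. \tag{7}$$

Thus (4) minimizes $\mathbb E f$ over all distributions on binary words, and it is exact.

*2) ANC implies (MD).* Property (MD) is a finite system of linear inequalities in the coefficients, one for each event that is not aligned. It holds for $\lambda+\theta\lambda^\circ$ when $\theta$ is large. Let $\theta^*$ be the least $\theta\ge0$ for which it holds, and suppose that $\theta^*>0$. For the rest of this step, $Q$, $W$ and $\ell_\Delta$ refer to $\lambda+\theta^*\lambda^\circ$, so (6) and (7) apply.

An event with exactly one reversal is obtained from an aligned event by negating all entries after some time $\tau$. This lowers the contribution of $\lambda$ to $W$ by twice the sum in (5), and it strictly lowers the contribution of $\theta^*\lambda^\circ$. By (2),

$$Q(a)+Q(v)>Q(a')+Q(v') \tag{8}$$

whenever $a-v$ has exactly one reversal and $a',v'$ is the uncrossing of $a,v$.

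By minimality of $\theta^*$, some inequality of (MD) is tight. So some non-aligned pair of words has the same total value of $Q$ as its uncrossing. Let $\Delta$ be a cell containing that uncrossing, and put

$$T=\{w\in\{0,1\}^n: Q(w)=\ell_\Delta(w)\}.$$

Since $Q\ge\ell_\Delta$ on binary words and $\ell_\Delta$ is affine, both words of the non-aligned pair lie in $T$. At least one of them, say $b$, lies outside $\Delta$.

As a vertex of the cube, $b$ is also outside the convex hull of $\Delta$. Its barycentric coordinate at some $a\in\Delta$ is therefore negative. Let $y_0$ be the barycenter of $\Gamma=\Delta\setminus\{a\}$, and put $y=(1-\epsilon)y_0+\epsilon b$ for small $\epsilon>0$. The support of $\pi_y$ has three properties.

- It contains $\Gamma$, by continuity, since $\pi_{y_0}$ is uniform on $\Gamma$.
- It contains a word $v\notin\Delta$, since $y$ has a negative barycentric coordinate.
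- It lies in $T$. Indeed, $y$ is a convex combination of words of $T$, so (6) gives $\mathbb E_{\pi_y}(Q-\ell_\Delta)\le0$.

The word $v$ is aligned with every word of $\Gamma$. By part 3 of Lemma 1 it is not aligned with $a$, and by part 4 the event $a-v$ has exactly one reversal. However, $a,v\in T$ gives

$$Q(a)+Q(v)=\ell_\Delta(a')+\ell_\Delta(v')\le Q(a')+Q(v'),$$

contradicting (8). Hence $\theta^*=0$, and (MD) holds for $\lambda$.

*3) Necessity.* Suppose that (4) is exact. For a cell $\Delta$, choose $q$ so that $q^Tx+\ell_\Delta(x)$ is constant. The optimum of (4) is at least this constant, so exactness gives $Q\ge\ell_\Delta$ on binary words.

Now take any words $a,b$, and let $\Delta$ contain their uncrossing $a',b'$. Then

$$Q(a)+Q(b)\ge\ell_\Delta(a)+\ell_\Delta(b)=Q(a')+Q(b').$$

By (2), this is (MD). Comparing an aligned event with the event obtained by negating its entries after $\tau$ gives (5).

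*4) Complexity.* A linear function can be optimized in polynomial time over a rational polyhedron whose defining inequalities each have polynomial encoding length and can be separated in polynomial time [15, Ch. 6].

Each $\ell_\Delta$ is obtained by solving a linear system of order $n+1$ with a $0$–$1$ matrix, so it has polynomial encoding length. Given $(x,z)$ with $x$ in the cube, Lemma 1 supplies a cell containing the support of $\pi_x$. By (6) and (7), this cell maximizes $\ell_\Delta(x)$, so only its inequality needs to be tested.

At an optimum $x^*$ we have $\mathbb E_{\pi_{x^*}}f=\min f$. Every word in the support of $\pi_{x^*}$ is therefore an ML word. ∎

**Remark 1.** Step 1 follows the uncrossing argument for the Lovász extension [8]. Step 2 draws on the familiar principle that convexity over a triangulation is decided between adjacent simplices. Here, adjacent cells differ in a pair of words with a single reversal, which is why (5) suffices.

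### B. Implications of the ANC

An array is balanced exactly when there are signs $\gamma_t$ with $\gamma_s\gamma_t\lambda_{st}\ge0$ for all $s<t$. Take $\sigma_{st}=\gamma_s\gamma_t$. An aligned event then agrees with $\gamma$ or $-\gamma$ on its support, and every term of (5) is nonnegative. Theorem 1 thus covers all balanced arrays, including all those that satisfy WNC.

From now on we consider ISI channels with $\sigma_{st}=\sigma_{t-s}$. We say that a channel satisfies ANC if it does so for every $n$. Only entries within distance $\mu$ of $\tau$ affect (5), so this is a finite condition. Events with two nonzero entries show that it requires $\sigma_j\lambda_j\ge0$.

**Lemma 3.** For $\sigma\equiv+1$, ANC is equivalent to $\lambda_j\ge0$ for all $j$. For $\sigma\equiv-1$, it is equivalent to

$$R_{j-1}-2R_j+R_{j+1}\ge0\qquad\text{for all }j\ge2. \tag{9}$$

*Proof.* The first statement follows from the preceding discussion. For $\sigma\equiv-1$, the aligned events are those whose nonzero entries alternate. The support $\{1,2,j+1,j+2\}$ with $\tau=2$ gives (9).

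Conversely, list the support as $s_1>s_2>\cdots$ up to $\tau$, and as $t_1<t_2<\cdots$ after $\tau$. By adding remote entries, assume that both lists have even length. The sum in (5) equals $\sum_{a,b}(-1)^{a+b}R_{t_b-s_a}$. It splits into groups of the form $R_d-R_{d+u}-R_{d+v}+R_{d+u+v}$ with $d,u,v\ge1$, and each group is nonnegative by (9). ∎

These are the two classical cases. Under (9), $f$ agrees on binary words with a multimodular quadratic function [10, Prop. 2.3]. The next result applies to mixed signs.

**Corollary 1.** Suppose that $\sigma_j\lambda_j\ge0$ for all $j$, and let $m\ge1$ be such that $\sigma_j=\sigma_1^j$ for $j\le m$. ANC holds if

$$|\lambda_g|\ \ge\sum_{j>\max(g,m)}(j-g+1)\,|\lambda_j|\qquad\text{for all }g\ge1. \tag{10}$$

*Proof.* We may assume that $e$ has nonzero entries on both sides of $\tau$. Let $g$ be the distance between the closest such pair. This pair contributes $|\lambda_g|$ to (5). A pair at distance $j\le m$ has $e_se_t=\sigma_1^j=\sigma_j$, so its contribution is nonnegative. For each $j>\max(g,m)$, at most $j-g+1$ pairs at distance $j$ straddle $\tau$. ∎

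The choice $m=1$ places no restriction on the signs. Choosing the magnitudes from lag $\mu$ downward makes (10) strict for every $g\le\mu$, so ANC holds on a nonempty open subset of each of the $2^\mu$ orthants.

Larger $m$ permits slow decay. For example, for $\mu\ge2$ the channel

$$(\lambda_1,\dots,\lambda_\mu)=(\mu,\mu-1,\dots,2,-1)$$

satisfies (10) with $m=\mu-1$, although it is neither balanced nor convex.

The usual tightenings of the relaxation in [1] do not reach all of these channels. The *order-$k$ relaxation* assigns mutually consistent distributions to all sets of at most $k$ bits and minimizes the resulting expected cost. Order two is the relaxation of [1], and order three is that of [3], [4].

**Lemma 4.** If $\lambda_1,\dots,\lambda_k<0$ and $n>k\ge2$, then the order-$k$ relaxation is inexact for some $q$.

*Proof.* Take $q_t$ large for $t>k+1$, so that ML words vanish there. Let $\epsilon=\min_{j\le k}|\lambda_j|$. Choose the other $q_t$ so that, on words vanishing after $k+1$,

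$$f(x)=2\sum_{s<t\le k+1}|\lambda_{t-s}|x_sx_t-\epsilon\sum_{t\le k+1}x_t.$$

A word of weight $w$ costs at least $\epsilon w(w-2)\ge-\epsilon$.

On each set of at most $k$ bits, give mass $1/k$ to every word with a single $1$ at a position $t\le k+1$, and give the remaining mass to the zero word. These distributions are consistent, and their cost is $-\epsilon(k+1)/k<-\epsilon$. ∎

For $\mu\ge3$, take a channel satisfying (10) with $\lambda_1,\dots,\lambda_{\mu-1}<0<\lambda_\mu$. Then (4) is exact, while the relaxation of order $\mu-1$ is not.

### C. Classes That Violate the ANC: NP-Hardness

Nonnegativity and convexity each impose one linear inequality at every lag. We now consider general conditions of this kind, allowing several inequalities and a longer period.

**Definition 2.** Fix $p\ge1$ and a finite list of non-strict homogeneous linear inequalities, with rational coefficients, in finitely many of the variables $\lambda_1,\lambda_2,\dots$. The associated *periodic class* $\mathcal K$ consists of the channels for which $(\lambda_{ip+1},\lambda_{ip+2},\dots)$ satisfies the list for every $i\ge0$. The class is *regular* if:

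1. it contains a channel of every memory $\mu\ge1$;
2. every member becomes another member when $p$ suitable entries are inserted at its front.

The second requirement says that whatever is allowed at short lags is also allowed at long lags. Every periodic class is a convex cone.

**Theorem 2.** Let $\mathcal K$ be a regular periodic class of period $p$. If there is a $p$-periodic sign sequence $\sigma$ for which every member satisfies ANC, then (4) performs ML detection on $\mathcal K$ in polynomial time. Otherwise, ML detection on $\mathcal K$, with the channel as part of the input, is NP-hard.

*Proof.* The first statement follows from Theorem 1. For the second, we reduce from MAX-CUT, which is NP-hard on unweighted graphs [16].

The members of memory at most $j$ form a rational polyhedral cone, so we can choose a rational member $v^j$ of memory exactly $j$. Let $\sigma_j$ be the sign of its last entry. By regularity, these choices can be made so that $\sigma$ is $p$-periodic.

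By assumption, some $u\in\mathcal K$ violates (5) for an aligned event $e$ and a time $\tau$. Let $e^-$ and $e^+$ be the parts of $e$ up to and after $\tau$, with their outer zeros removed. Let $g$ be the distance between these parts, and write $B(\lambda)$ for the sum in (5). Then

$$B(u)<0,\qquad B(v^g)=|v^g_g|>0.$$

Let $M$ bound the memories of $u$ and $v^g$. These objects depend only on $\mathcal K$.

*1) A block whose copies can interact with either sign.* Form an event $c=(c_1,\dots,c_L)$ from $e^+$, followed by more than $M$ zeros, followed by $\kappa e^-$. Choose the number of zeros so that $p$ divides $L-1+g$. Then choose $\kappa=\pm1$ so that $c$ is aligned.

The interaction between two copies of $c$ at offset $d\ge L$ contributes

$$J_d(\lambda)=\sum_{s,t=1}^{L}c_sc_t\,\lambda_{d+t-s}$$

to $W$. Let $d\ge L-1+g$ be a multiple of $p$, and put $\delta=d-(L-1+g)$. For $w\in\{u,v^g\}$, regularity gives a member $w^{(d)}$ obtained by inserting $\delta$ entries at the front of $w$. Its memory is at most $\delta+M$.

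The part $\kappa e^-$ of the first copy and the part $e^+$ of the second lie $\delta$ positions farther apart than in $e$. All other pairs of nonzero entries from the two copies are more than $\delta+M$ apart. Consequently,

$$J_d(w^{(d)})=\kappa B(w),\qquad J_{d'}(w^{(d)})=0\quad\text{for }d'\ge d+M. \tag{11}$$

The two choices of $w$ give opposite signs in the first equation.

*2) Encoding the graph.* Let the graph have vertices $1,\dots,N$. Fix a multiple $K$ of $p$ with $K\ge2L+M$. Following the usual construction of sets with distinct differences, put

$$o_i=K(N^2i+i^2),\qquad n=o_N+L.$$

Place a copy of $c$ on positions $o_i+1,\dots,o_i+L$ for each $i$. For $i<j$, the offsets $d_{ij}=o_j-o_i$ are distinct multiples of $K$. Indeed, dividing $d_{ij}/K$ by $N^2$ gives quotient $j-i$ and remainder $j^2-i^2$, and these determine $i$ and $j$.

There is a member $\lambda'\in\mathcal K$ of memory at most $n+M$ such that

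$$J_{d_{ij}}(\lambda')=\begin{cases}-1&\text{if }ij\text{ is an edge},\\ \phantom{-}0&\text{otherwise}.\end{cases} \tag{12}$$

To see this, start from zero and visit the offsets in decreasing order. At offset $d$, add a nonnegative multiple of one of the two members $w^{(d)}$ to reach the required value. By (11), this does not disturb the offsets already visited.

Membership in $\mathcal K$ with this memory bound, together with (12), is thus a feasible rational linear system of size polynomial in $N$. A rational solution $\lambda'$ can be found in polynomial time.

*3) Making the blocks rigid.* Let $\lambda^*=\sum_{j<L}\eta^jv^j\in\mathcal K$. For $j<L$, its entry at lag $j$ is $\eta^j(v^j_j+O(\eta))$. Fix a small rational $\eta>0$. By Lemma 2, $\pm c$ are the only maximizers of $W$ for $\lambda^*$ on the support of $c$, with some margin $\beta>0$. The memory of $\lambda^*$ is less than $L$, so it does not couple different copies.

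Take $\lambda=\lambda'+\Lambda\lambda^*\in\mathcal K$, where $\Lambda$ is the least integer with

$$\Lambda\beta>2\sum_{s<t\le n}|\lambda'_{t-s}|.$$

Let $S$ be the union of the supports of the copies. By the choice of $\Lambda$, every maximizer of $W$ with support $S$ equals $y_ic$ on copy $i$, for some signs $y_i$. By (12), such events have

$$W=\text{const}-\sum_{ij\text{ an edge}}y_iy_j.$$

The maximizers therefore correspond to the maximum cuts.

*4) Choosing the received sequence.* Set

$$q_t=1+\sum_{s\ne t}|\lambda_{|t-s|}|\quad(t\notin S),\qquad q_t=-\sum_{s\notin S}\lambda_{|t-s|}\quad(t\in S),$$

where all indices lie in $\{1,\dots,n\}$. Changing a bit outside $S$ from $1$ to $0$ strictly lowers $f$, so ML words vanish outside $S$. On such words,

$$f(x)=\sum_{\substack{s<t\\ s,t\in S}}\lambda_{t-s}(x_s-x_t)^2=\text{const}-\frac12\sum_{\substack{s<t\\ s,t\in S}}\lambda_{t-s}\tilde x_s\tilde x_t.$$

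An ML word thus maximizes $W$ on $S$ and yields a maximum cut. The whole instance is constructed in polynomial time. ∎

For $p=1$ the sign sequence is constant, and Lemma 3 makes the classification explicit.

**Corollary 2.** ML detection is NP-hard on a regular class of period one, unless all its members have nonnegative coefficients or all its members satisfy (9).

For instance, the class $R_1\ge R_2\ge\cdots$ is regular and contains $(R_1,R_2,R_3,\dots)=(1,1,0,\dots)$, which violates both conditions. ML detection is therefore NP-hard on channels with nonincreasing autocorrelation.

Longer periods give a sharp threshold when the signs are unrestricted.

**Corollary 3.** Fix $\alpha>0$, and consider the channels with $|\lambda_{j+1}|\le\alpha|\lambda_j|$ for all $j\ge1$. If $\alpha\le1-1/\sqrt2$, then (4), with $\sigma_j=\operatorname{sign}\lambda_j$ for $j\le\mu$, performs ML detection on them in polynomial time. If $\alpha>1-1/\sqrt2$, then ML detection on them is NP-hard.

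*Proof.* For $\alpha<1$,

$$\sum_{j\ge2}j\alpha^{j-1}=(1-\alpha)^{-2}-1,$$

and this is at most one exactly when $\alpha\le1-1/\sqrt2$. In that range, (10) holds with $m=1$.

Above the threshold, we may decrease $\alpha$ to make it rational and less than one. Choose $p$ with $\sum_{j=2}^pj\alpha^{j-1}>1$. Put $\omega_j=1$ for $j\equiv1\pmod p$, and $\omega_j=-1$ otherwise. The inequalities

$$0\le\omega_{j+1}\lambda_{j+1}\le\alpha\,\omega_j\lambda_j\qquad(j\ge1)$$

define a periodic subclass. It contains every truncation of the sequence $(\omega_j\alpha^{j-1})$. Each member can be extended by inserting the entries $\omega_j|\lambda_1|\alpha^{j-1-p}$, $1\le j\le p$. The subclass is therefore regular, and ANC can hold throughout it only with $\sigma=\omega$.

Take the truncation of memory $p$, the all-ones event of length $2p$, and $\tau=p$. This event is aligned, and the sum in (5) equals $1-\sum_{j=2}^pj\alpha^{j-1}<0$. Theorem 2 applies. ∎

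## IV. Joint Detection and LDPC Decoding

The program (4) retains the code bits as variables, so the parity-check inequalities of Feldman *et al.* [17] can be added to it directly. Let $\mathcal P\subseteq[0,1]^n$ be the polytope they define. The joint decoder of [6], [7] minimizes the total branch metric over unit flows in the channel trellis whose bit marginals lie in $\mathcal P$.

**Corollary 4.** Suppose that the channel satisfies ANC for given signs, and that the code has bounded check degree. Then (4), with the added constraint $x\in\mathcal P$, is solvable in polynomial time. Its optimal vectors $x$ are exactly the optimal bit marginals of the trellis-based joint decoder. Any integral optimal $x$ is an ML codeword.

*Proof.* A unit flow is a convex combination of trellis paths, and every distribution on input words gives a unit flow. Up to a positive factor and an additive constant, the least metric of a flow with marginals $x$ is therefore $q^Tx+\hat Q(x)$. By (7), both programs minimize this function over $\mathcal P$.

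There are polynomially many parity-check inequalities, so separation remains polynomial. The last statement holds because $\hat Q=Q$ on binary words and the integral points of $\mathcal P$ are the codewords. ∎

## V. Conclusion

We replaced the termwise nonnegativity condition of [1] by a condition on sums across a point in time. This condition is necessary and sufficient for the exactness of an LP, which is then solvable in polynomial time, and it is met by channels of every sign pattern. Among regular periodic classes, no polynomial-time ML detector covers a class that this LP misses, unless P = NP.

The algorithm relies on the ellipsoid method, and a practical implementation remains to be found. We also leave open the complexity of testing ANC for a given channel, and the classification of periodic classes that are not regular.

## References

[1] M. H. Taghavi and P. H. Siegel, "Graph-based decoding in the presence of ISI," arXiv:0707.1241, 2007. Journal version: *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011. Statements quoted here are from the preprint.

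[2] M. Padberg, "The Boolean quadric polytope: Some characteristics, facets and relatives," *Math. Program.*, vol. 45, 1989.

[3] A. Weller, M. Rowland, and D. Sontag, "Tightness of LP relaxations for almost balanced models," *Proc. AISTATS*, 2016.

[4] A. Weller, "Characterizing tightness of LP relaxations by forbidding signed minors," *Proc. UAI*, 2016.

[5] S. Kudekar, J. K. Johnson, and M. Chertkov, "Linear programming based detectors for two-dimensional intersymbol interference channels," arXiv:1102.5386, 2011.

[6] M. F. Flanagan, "Linear-programming receivers," *Proc. Allerton Conf.*, 2008.

[7] B.-H. Kim and H. D. Pfister, "Joint decoding of LDPC codes and finite-state channels via linear-programming," arXiv:1102.1480, 2011.

[8] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[9] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

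[10] S. Moriguchi and K. Murota, "On fundamental operations for multimodular functions," arXiv:1805.04245, 2018.

[11] M. Tawarmalani, J.-P. P. Richard, and C. Xiong, "Explicit convex and concave envelopes through polyhedral subdivisions," *Math. Program.*, vol. 138, 2013.

[12] Z. Wu, T. He, and M. Tawarmalani, "Disjunctive submodular functions: Envelopes and applications to inventory and 0-1 quadratic optimization," arXiv:2609.30712, 2026.

[13] S. Verdú, "Computational complexity of optimum multiuser detection," *Algorithmica*, vol. 4, 1989.

[14] J. A. De Loera, J. Rambau, and F. Santos, *Triangulations: Structures for Algorithms and Applications*, Springer, 2010.

[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[16] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, 1976.

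[17] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, 2005.
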